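\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{Tight Degree Bounds for Polynomial Attention,\\ for All Weights and All Depths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial attention replaces the exponential in softmax attention by a polynomial of degree $\beta$, which allows language models to run in time linear in the context length $n$. Song, Xu and Yin gave datasets, differing in one large feature, that a certain attention network separates at high degree and fails to separate at low degree. Their negative result holds for one choice of weights in one head of one layer.

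We prove tight bounds that hold for all weights. Consider deciding whether all pairwise scores of a sequence lie in $[2,4]$ or exactly one of them is raised to at least $32$. For a single layer with any number of heads, the least sufficient degree is $\log n/\log(29+\sqrt{840})+O(1)$, and we determine it up to two consecutive integers. For networks of any depth, with arbitrary continuous tokenwise maps and exact real arithmetic, the heads must together store a constant fraction of the input. This determines the least degree up to a constant factor as a function of the head dimension. We also separate consecutive degrees. For every fixed $\beta\ge2$, there are datasets in dimension $2d$ that one head of degree $\beta$ separates and that no single layer of lower degree separates. On these datasets, deep networks of degree $\gamma<\beta$ and head dimension $m$ need $\Theta(1+d^{\beta+1}/m^{\gamma+1})$ heads.
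\end{abstract}

\tableofcontents

\section{Introduction}

Large language models are built on the Transformer \cite{vsp17}, whose attention layer compares every token with every other token. For $n$ tokens this takes quadratic time, and under the Strong Exponential Time Hypothesis the cost is essentially unavoidable when the entries are large \cite{as23}. Kernel methods \cite{kvpf20,cld21} reach linear time by changing the comparison. PolySketchFormer \cite{kmz24} does so with a power function.

\begin{definition}[Softmax and polynomial self-attention]\label{def:att}
For an input $A\in\R^{n\times d}$, weights $Q,K,V\in\R^{d\times d}$ and a function $g$ applied entrywise, put
\begin{align*}
\mathsf{Att}(A,Q,K,V):=D^{-1}g(AQK^\top A^\top)AV,\qquad D:=\diag(g(AQK^\top A^\top)\one_n).
\end{align*}
Softmax attention uses $g(z)=\exp(z)$. Polynomial attention of degree $\beta$ uses $g(z)=z^\beta$.
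\end{definition}

A smaller degree is cheaper, so one would like to know what it gives up. Song, Xu and Yin \cite{sxy23} exhibit pairs of datasets that a one-head network separates for large $\beta$ and does not separate for small $\beta$. In their first example, the scores $Ax$ against a fixed vector $x$ either all lie in $[2,4]$ or include one entry equal to $32$. Their network succeeds for $\frac13\log n<\beta<0.45\log n$ and fails for $\beta<0.01\log n$.

The failure is proved for one choice of weights, and other weights can avoid it. In the self-attention datasets of their main theorem, the last column of $A$ is a positive constant. The first column is $a\cdot e_j$, with $0<a<0.1$ in one dataset and $a\ge0.7$ in the other. If $QK^\top=e_de_1^\top$ and $V=I_d$, then every token attends only to row $j$ and outputs $a$ in its first coordinate. This separates the datasets at every degree. To show that low degree is a real limitation, one needs harder datasets and an argument that covers all weights.

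\subsection{Main Result}

We keep the numbers $[2,4]$ and $32$, and let each token bring its own vector $x\in\R^d$. The positive half of the theorem of \cite{sxy23} still holds: one head of degree $\beta\ge\frac13\log n$ succeeds. The negative half now holds for all weights and all depths.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $\D_0$ consist of the sequences whose $n^2$ scores all lie in $[2,4]$. Let $\D_1$ consist of those in which one score is at least $32$ and the others lie in $[2,4]$.
\begin{itemize}
\item {\bf Part 1 (one layer).} Let $\rho=29+\sqrt{840}$. The least degree at which a single-layer network of any size separates $\D_0$ and $\D_1$ is $\lceil\log_\rho(4n)\rceil-1$ or $\lceil\log_\rho(4n)\rceil-2$. This is about $0.171\log n$.
\item {\bf Part 2 (any depth).} Let $d$ be a large constant times $\log n$, and let $2d+2\le m\le n$. For networks of any depth with at most $\sqrt n$ heads of dimension $m$, the least degree is $\Theta(\log n/\log(m/d))$.
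\item {\bf Part 3 (every degree).} For every fixed $\beta\ge2$, there is another pair of datasets, in dimension $2d$, that one head of degree $\beta$ separates. No single-layer network of lower degree separates them. For deep networks of degree $\gamma<\beta$ and head dimension $m>\gamma$, the least number of heads is $\Theta(1+d^{\beta+1}/m^{\gamma+1})$.
\end{itemize}
\end{theorem}

Part 1 replaces the gap between $0.01\log n$ and $\frac13\log n$ by an additive gap of one. Part 3 says that, at head dimension $2d$, each unit of degree is worth a factor $\Theta(d)$ in the number of heads, and that depth does not change this rate.

The single-layer lower bounds assume affine queries, keys and values and no positional encoding, as in Definition~\ref{def:att}. The deep lower bounds allow positional encodings, causal masks, and arbitrary continuous tokenwise maps of unlimited width. All of our lower bounds are worst-case statements. None assumes a bound on the precision or the weights, or any margin in the output.

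There are two main ingredients. The first is a construction with $O(\rho^\kappa)$ points that hides an outlier from the first $\kappa$ moments (Lemma~\ref{lem:outlier}). The second is a consequence of a waist inequality: a continuous map that compresses a product of balls by a large constant factor must identify two points that are far apart in exactly one block and close in all the others (Lemma~\ref{lem:spike}).

\paragraph{Roadmap.}
Section~\ref{sec:related} compares our results with earlier work. Section~\ref{sec:prelim} collects the tools and defines the networks and datasets. Section~\ref{sec:property} finds hard inputs inside $\D_0$ and $\D_1$. Section~\ref{sec:binary} proves the upper and lower bounds for these datasets. Section~\ref{sec:hierarchy} gives the formal main theorem and separates consecutive degrees.

\section{Related Work}\label{sec:related}

\paragraph{Polynomial Attention.}
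The closest work is \cite{sxy23}. Deng, Song and Zhou \cite{dsz23} compare softmax and linear attention on similar datasets. Park \cite{par26} proves sharp retrieval thresholds for attention under a random model of the scores, whereas we optimize over all networks. Amplifying a gap between inner products with tensor powers, random projections or Chebyshev polynomials is a known technique \cite{val15,kmz24}. Our upper bounds in Section~\ref{sec:high} adapt it, and the main contribution there is that the lower bounds match them.

\paragraph{Lower Bounds for One Layer.}
Sanford, Hsu and Telgarsky \cite{sht23} use communication complexity at finite precision. In exact arithmetic, Hsu and Xu \cite{hx26} trade the number of heads against the degree of a polynomial readout, and Rajaraman, Sundaram and Tesfaye \cite{rst26} prove a hierarchy in the number of heads. These results do not concern the degree of the attention kernel. Opazo \cite{opa26} proves exponential feature-rank bounds for one layer of nonnegative kernel attention on a minimum inner product task. He allows arbitrary feature maps, with either a fixed number of heads and an affine readout, or one head and a readout of fixed degree. His proofs, like our single-layer proofs, use linear identities among a few inputs.

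\paragraph{Lower Bounds for Many Layers.}
The multi-layer bounds for kernel attention and recurrent models in \cite{sht24,aez24,opa26} count bits, so they weaken as the precision grows. The bounds of Alman and Yu \cite{ay25} are conditional and concern running time. Theorem~\ref{thm:state} counts real numbers, is unconditional, and is optimal up to a constant factor. It allows signed kernels and any number of heads and layers. The communication problem inside its proof is a continuous version of the gap-$\ell_\infty$ problem studied for bits in \cite{bjks04}.

\paragraph{Continuous Summaries.}
Abelson \cite{abe80} bounded the number of smooth real messages needed to compute a function exactly. Dimension lower bounds for sum pooling appear in \cite{wfe22,zb22}. He and Yu \cite{hy26} and Jenkinson Alvarez \cite{jen26} bound the dimension of a continuous encoding of an attention history. The use of the Borsuk--Ulam theorem for such bounds appears in \cite{wfe22,hy26}. In Section~\ref{sec:hierarchy} we combine it with the rectangle property of communication protocols \cite{kn97}. Antipodal points may differ in many blocks, so that argument does not respect the promise of a unique large score. For this promise we use Klartag's form \cite{kla17} of Gromov's waist inequality, which to our knowledge has not been applied to attention before.

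\section{Preliminary}\label{sec:prelim}

Section~\ref{sec:tools} states the results that we cite, Section~\ref{sec:functions} defines three classes of networks, and Section~\ref{sec:datasets} defines $\D_0$ and $\D_1$.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $\log$ for the base-two logarithm, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The vector $e_j$ is the $j$-th standard basis vector, and $\one_X$ is the indicator vector of a set $X$. The number $\delta_{ij}$ is $1$ if $i=j$ and $0$ otherwise. Short vectors are padded with zeros. We put $\phi_\tau(z):=\max\{z-\tau,0\}$ and $\phi:=\phi_0$. Degrees of networks are positive integers.

Two lists of vectors \emph{agree to order $\kappa$} if every polynomial of total degree at most $\kappa$ has the same sum over both lists. We apply this notion to matrices through their rows.

The Chebyshev polynomial $T_l$ is defined by $T_l(\cos\theta)=\cos(l\theta)$. For $l\ge1$ it is increasing on $[1,\infty)$. Throughout, $\rho:=29+\sqrt{840}\approx57.98$, so that $2T_l(29)=\rho^l+\rho^{-l}$.

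\begin{fact}\label{fac:basis}
The polynomials $(z+t)^\beta$ with $t\in[\beta+1]$ form a basis of the polynomials in $z$ of degree at most $\beta$.
\end{fact}

Indeed, their coefficient matrix is a Vandermonde matrix with rescaled columns.

\subsection{Geometry and Probability Tools}\label{sec:tools}

\begin{fact}[Borsuk--Ulam theorem, see \cite{mat03}]\label{fac:bu}
If $\ell<p$ and $f$ is a continuous map from the boundary of $[-1,1]^p$ to $\R^\ell$, then $f(u)=f(-u)$ for some $u$.
\end{fact}

\begin{fact}[Waist inequality, {\cite[Theorem 5.7]{kla17}} for the uniform measure]\label{fac:waist}
Let $\Omega\subset\R^p$ be a convex body with $\Omega=-\Omega$. Let $1\le\ell\le p$, and let $f:\Omega\to\R^\ell$ be continuous. Then some fiber $Y=f^{-1}(y)$ satisfies
\begin{align*}
\vol(Y+t\Omega)\ge\Big(\frac{t}{2+t}\Big)^\ell\vol(\Omega)\qquad\text{for all }0<t<1.
\end{align*}
\end{fact}

\begin{fact}[Isodiametric and Brunn--Minkowski inequalities, see \cite{fed69}]\label{fac:bm}
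Let $B$ be the closed unit ball of $\R^r$, let $Z\subset\R^r$ be compact and nonempty, and let $t>0$. Then
\begin{align*}
\vol(Z)^{1/r}&\le\tfrac12\operatorname{diam}(Z)\vol(B)^{1/r},\\
\vol(Z+tB)^{1/r}&\ge\vol(Z)^{1/r}+t\vol(B)^{1/r}.
\end{align*}
\end{fact}

\begin{fact}[Gaussian tails and nets, see {\cite[Chapters 2 and 5]{wai19}}]\label{fac:gauss}
Let $\epsilon\in(0,1)$. If $G$ has $\nu$ rows and independent $N(0,1/\nu)$ entries, then for each fixed $y$,
\begin{align*}
\Pr\big[\,|\|Gy\|^2-\|y\|^2|>\epsilon\|y\|^2\,\big]\le2\exp(-\nu\epsilon^2/8).
\end{align*}
The unit sphere of $\R^p$ contains an $\epsilon$-net of size at most $(1+2/\epsilon)^p$.
\end{fact}

We need the following standard variant of the Johnson--Lindenstrauss lemma \cite{jl84}. Call a vector in $\R^N\otimes(\R^p)^{\otimes s}$ \emph{simple} if it has the form $e_i\otimes z_1\otimes\dots\otimes z_s$.

\begin{lemma}[Sketching]\label{lem:sketch}
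Let $\eta\in(0,1)$ and $\nu\ge65\eta^{-2}(\ln(2N)+sp\ln(9s))$. Then there is a linear map $G$ into $\R^\nu$ such that all simple $y,y'$ satisfy
\begin{align*}
|\langle Gy,Gy'\rangle-\langle y,y'\rangle|\le\eta\|y\|\|y'\|.
\end{align*}
\end{lemma}

\begin{proof}
Fix a $1/(4s)$-net of the unit sphere of $\R^p$ of size at most $(9s)^p$. Let $\mathcal X$ be the set of simple vectors whose factors $z_1,\dots,z_s$ lie in the net, so $|\mathcal X|\le N(9s)^{sp}$. Apply Fact~\ref{fac:gauss} with $\epsilon=\eta/2$ to all vectors $y\pm y'$ with $y,y'\in\mathcal X$. The total failure probability is at most $4|\mathcal X|^2\exp(-\nu\eta^2/32)<1$. By polarization, some $G$ has inner product error at most $\eta/2$ on $\mathcal X\times\mathcal X$.

For fixed indices $i,i'$, the error is a multilinear form in the other $2s$ factors. Let $\sigma$ be its largest absolute value on unit vectors. Moving the factors to the net one at a time gives $\sigma\le\eta/2+2s\cdot\sigma/(4s)$. Hence $\sigma\le\eta$.
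\end{proof}

\subsection{Definitions of Functions}\label{sec:functions}

The rows $a_i$ of an input $A$ are its tokens. A network $F$ \emph{separates} two datasets if $F=0$ on the first and $F>0$ on the second. We require all attention denominators to be nonzero on both datasets.

\begin{definition}[Head]\label{def:head}
A head of degree $\beta$ and dimension $m$ has a real polynomial $g$ of degree at most $\beta$. Given queries, keys and values $q_i,k_i,v_i\in\R^m$, its output at position $i$ is
\begin{align*}
c_i:=\frac{\sum_jg(\langle q_i,k_j\rangle)v_j}{\sum_jg(\langle q_i,k_j\rangle)}.
\end{align*}
The head is \emph{pure} if $g(z)=z^\beta$. In a \emph{causal} head, both sums are restricted to $j\le i$.
\end{definition}

All of our constructions use pure heads that are not causal. The first class of networks is the architecture of \cite{sxy23}, with its parameters left free.

\begin{definition}[Basic network]\label{def:basic}
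Let $c_i$ be the rows of $\mathsf{Att}(A,Q,K,V)$ with $g(z)=z^\beta$. Given a threshold $\tau$ and finitely many vectors $y_l$, a basic network of degree $\beta$ is
\begin{align*}
F(A):=\phi\Big(\sum_i\sum_l\phi_\tau(\langle c_i,y_l\rangle)\Big).
\end{align*}
\end{definition}

\begin{definition}[Single-layer network]\label{def:single}
A single-layer network of degree $\beta$ has any finite number $H$ of non-causal heads of degree $\beta$ and any dimension. In each head, $q_i,k_i,v_i$ are affine functions of $a_i$, the same at all positions. With an arbitrary real function $\psi$, the output is
\begin{align*}
F(A):=\phi\Big(\sum_i\psi(a_i,c_i^{(1)},\dots,c_i^{(H)})\Big).
\end{align*}
\end{definition}

\begin{definition}[Deep network]\label{def:deep}
A deep network of degree $\beta$ has any finite number of layers. Together they contain $H\ge1$ heads of degree $\beta$ and dimension $m$, each causal or not. Position $i$ holds a hidden vector $h_i$ of any finite dimension, initially $a_i$.
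\begin{itemize}
\item In each head of a layer, $q_i,k_i,v_i$ are continuous functions of $h_i$.
\item The layer replaces $h_i$ by a continuous function of $h_i$ and the outputs of its heads at $i$.
\item After the last layer, $F(A):=\Psi(\sum_i\psi_i(h_i))$, where each $\psi_i$ is a continuous map into $\R^m$ and $\Psi$ is arbitrary.
\end{itemize}
All tokenwise maps may depend on the position. The \emph{state size} of the network is
\begin{align*}
M:=H(m+1)\binom{m+\beta}{\beta}.
\end{align*}
\end{definition}

The state size is the number of sums kept by the usual linear-time evaluation of the heads. A basic network is both a single-layer network and a deep network with $H=1$. Some regularity is needed in Definition~\ref{def:deep}. With arbitrary maps, the positions could write their rows into disjoint sets of digits of one real number, and a single averaging head would broadcast the whole input.

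\subsection{Definition of Datasets for Binary Classification}\label{sec:datasets}

\begin{definition}[Score datasets]\label{def:data}
Let $n\ge2$. An input $A\in\R^{(n+1)\times(2d+2)}$ has rows
\begin{align*}
a_i=(x_i,w_i,1,\delta_{i0}),\qquad i=0,1,\dots,n,
\end{align*}
where $x_i,w_i\in\R^d$ have norm at most $12$ and $x_0=w_0=0$. Put $S_{ij}:=\langle x_i,w_j\rangle$. The \emph{scores} of $A$ are the numbers $S_{ij}$ with $i,j\in[n]$.
\begin{itemize}
\item $\D_0$ is the set of inputs all of whose scores lie in $[2,4]$.
\item $\D_1$ is the set of inputs in which one score is at least $32$ and all the others lie in $[2,4]$.
\end{itemize}
\end{definition}

Row $0$ is a fixed start token.

\section{Property of Dataset}\label{sec:property}

We show that the large score can be hidden from low moments (Section~\ref{sec:moments}) and from every short continuous summary (Section~\ref{sec:summary}).

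\subsection{Hiding the Large Score from Low Moments}\label{sec:moments}

The next proof obtains points with prescribed power sums as zeros of a polynomial built from a truncated exponential. This device is classical in equal-weight quadrature; see \cite{gau76,kui95}. We need a version that uses only a small multiple of $\rho^\kappa$ points.

\begin{lemma}[Hiding an outlier]\label{lem:outlier}
Let $\kappa\ge1$ and $N\ge3\rho^\kappa$ be integers. Then there are lists $(\xi_1,\dots,\xi_N)$ and $(\zeta_1,\dots,\zeta_N)$ that agree to order $\kappa$, such that $\zeta_N=29$ and all other entries of both lists lie in $[-1,1]$.
\end{lemma}

\begin{proof}
Take $\xi_j=\cos\frac{(2j-1)\pi}{2N}$. Then $\sum_jT_l(\xi_j)=0$ for $1\le l<2N$. Since $T_0,\dots,T_\kappa$ span the polynomials of degree at most $\kappa$, it suffices to find real $\theta_1,\dots,\theta_{N-1}$ with
\begin{align}\label{eq:goal}
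\sum_{j=1}^{N-1}\cos(l\theta_j)=-T_l(29)\qquad\text{for all }l\in[\kappa],
\end{align}
and to set $\zeta_j=\cos\theta_j$ for $j<N$.

{\bf Step 1: a polynomial without zeros in the disk.}
Define
\begin{align*}
b(z):=\sum_{l=1}^\kappa\frac{2T_l(29)}{l}z^l,\qquad\Lambda:=b(1),\qquad L:=\lceil4\Lambda\rceil,\qquad h(z):=\sum_{j=0}^L\frac{b(z)^j}{j!}.
\end{align*}
The $\kappa$ displayed coefficients of $b$ are at least $1$. So $L\ge\kappa$, and $|b(z)|\le\Lambda$ for $|z|\le1$. For such $z$,
\begin{align*}
|h(z)-\exp(b(z))|\le\sum_{j>L}\frac{\Lambda^j}{j!}\le4^{-4\Lambda}\exp(4\Lambda)<\exp(-\Lambda)\le|\exp(b(z))|,
\end{align*}
where the second step uses $\Lambda^j\le4^{-4\Lambda}(4\Lambda)^j$ for $j>L$, and the third step uses $4\ln4>5$. Thus $h$ has no zero in the closed unit disk. Since $b(0)=0$, we also have $h(z)=\exp(b(z))+O(z^{\kappa+1})$ near $0$.

To bound the degree of $h$, note that
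\begin{align*}
\kappa\Lambda=\sum_{l=1}^\kappa\frac\kappa l(\rho^l+\rho^{-l})\le(1+\rho^{-2})\rho^\kappa\sum_{j\ge0}(j+1)\rho^{-j}\le1.04\rho^\kappa,
\end{align*}
where the second step uses $\kappa/l\le\kappa-l+1$, and the last step evaluates the series as $(1-1/\rho)^{-2}$. Therefore
\begin{align}\label{eq:deg}
\deg h+\kappa\le4.16\rho^\kappa+2\kappa<6\rho^\kappa-2\le2N-2.
\end{align}

{\bf Step 2: a polynomial with all zeros on the circle.}
Let $h^*(z):=z^{2N-2}h(1/z)$ and $P:=h+h^*$. By Eq.~\eqref{eq:deg}, $h^*$ is a polynomial divisible by $z^{\kappa+1}$, and $P$ is a real monic polynomial of degree $2N-2$.

The ratio $h^*/h$ is holomorphic near the closed disk and vanishes at $0$. It has modulus one on the unit circle, because $h$ has real coefficients. By the maximum principle, $|h^*|<|h|$ in the open disk, so $P$ has no zero there. Since $P(z)=z^{2N-2}P(1/z)$, it has no zero outside the closed disk either. Finally, $P(\pm1)=2h(\pm1)\ne0$. So the zeros form $N-1$ conjugate pairs on the circle, and
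\begin{align*}
P(z)=\prod_{j=1}^{N-1}(1-2z\cos\theta_j+z^2)
\end{align*}
for some real $\theta_j$.

{\bf Step 3: the power sums.}
Near $0$, the product formula gives
\begin{align*}
\ln P(z)=-\sum_{l\ge1}\frac{2z^l}{l}\sum_{j=1}^{N-1}\cos(l\theta_j).
\end{align*}
On the other hand, $P(z)=\exp(b(z))+O(z^{\kappa+1})$, so $\ln P(z)=b(z)+O(z^{\kappa+1})$. Comparing coefficients proves Eq.~\eqref{eq:goal}.
\end{proof}

Equal moments are not enough for a lower bound, because the function $\psi$ in Definition~\ref{def:single} can recognize an unusual token directly. We therefore balance the tokens as well.

\begin{definition}[Balanced quadruple]\label{def:quad}
A balanced quadruple of order $\kappa$ for two datasets consists of two inputs from each dataset such that
\begin{itemize}
\item all four inputs agree to order $\kappa$, and
\item the two inputs from the first dataset together have the same multiset of rows as the two inputs from the second.
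\end{itemize}
\end{definition}

\begin{lemma}\label{lem:quad}
If $d\ge3$, $\kappa\ge1$ and $n\ge13\rho^\kappa$, then $\D_0$ and $\D_1$ have a balanced quadruple of order $\kappa$.
\end{lemma}

\begin{proof}
Let $N=\lfloor n/4\rfloor\ge3\rho^\kappa$, and take $\xi,\zeta$ from Lemma~\ref{lem:outlier}. Define two lists of $2N$ points in $\R^2$. The list $Z_1$ consists of all $(\zeta_j,0)$ and all $(0,\xi_j)$. The list $Z_2$ consists of all $(\xi_j,0)$ and all $(0,\zeta_j)$. They agree to order $\kappa$. The list $Z_p$ contains the outlier $29e_p$, and its other points have norm at most $1$.

For $p,p'\in\{1,2\}$, let $A^{pp'}$ consist of the start token and
\begin{itemize}
\item one row with $x=(3,z/\sqrt{29})$ and $w=(1,0)$ for each $z\in Z_p$,
\item one row with $x=(3,0)$ and $w=(1,z'/\sqrt{29})$ for each $z'\in Z_{p'}$,
\item $n-4N$ rows with $x=(3,0)$ and $w=(1,0)$.
\end{itemize}
All these vectors have norm at most $\sqrt{38}$. Each score is $3$ or $3+\langle z,z'\rangle/29$. It lies in $[2,4]$ unless both $z$ and $z'$ are outliers. The two outliers have score $32$ if $p=p'$ and score $3$ otherwise. Hence $A^{11},A^{22}\in\D_1$ and $A^{12},A^{21}\in\D_0$.

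The rows are affine in $z$ and $z'$, so the four inputs agree to order $\kappa$. Each of the two pairs uses $Z_1$ and $Z_2$ once for the first kind of row and once for the second. So the two multisets of rows coincide.
\end{proof}

\subsection{Hiding the Large Score from Continuous Summaries}\label{sec:summary}

Let $B$ be the closed unit ball of $\R^r$. We call $u,u'\in B^N$ a \emph{spike pair} if there is an $i\in[N]$ such that $\|u_i-u'_i\|\ge1$ and $\|u_j-u'_j\|\le1/8$ for all $j\ne i$.

\begin{lemma}[Some fiber contains a spike pair]\label{lem:spike}
If $1\le\ell\le Nr/130$ and $f:B^N\to\R^\ell$ is continuous, then $f(u)=f(u')$ for some spike pair $u,u'$.
\end{lemma}

\begin{proof}
Let $\Omega=B^N$, and let $Y$ be the fiber given by Fact~\ref{fac:waist}. Suppose that $Y$ contains no spike pair. We show that the neighborhoods of $Y$ then grow too quickly. Put $t_0=1/256$ and $t_1=1/16$, and define the compact sets
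\begin{align*}
Y_i:=Y+\big((t_1B)^i\times(t_0B)^{N-i}\big),\qquad i=0,1,\dots,N.
\end{align*}

Fix $i\in[N]$, and let $Z\subset\R^r$ be a nonempty slice of $Y_{i-1}$ obtained by fixing every block except block $i$. Any two points of this slice are perturbations of points $u,u'\in Y$ with $\|u_j-u'_j\|\le2t_1=1/8$ for all $j\ne i$. These do not form a spike pair, so $\|u_i-u'_i\|<1$. Block $i$ has been perturbed by at most $t_0$, and hence $\operatorname{diam}(Z)\le1+2t_0$.

The corresponding slice of $Y_i$ is $Z+(t_1-t_0)B$. We have
\begin{align*}
\vol(Z+(t_1-t_0)B)^{1/r}
&\ge\vol(Z)^{1/r}+(t_1-t_0)\vol(B)^{1/r}\\
&\ge\Big(1+\frac{2(t_1-t_0)}{1+2t_0}\Big)\vol(Z)^{1/r}
=\frac{1+2t_1}{1+2t_0}\vol(Z)^{1/r},
\end{align*}
where the first step is the Brunn--Minkowski inequality and the second step is the isodiametric inequality (Fact~\ref{fac:bm}). By Fubini's theorem, $\vol(Y_i)\ge(\frac{1+2t_1}{1+2t_0})^r\vol(Y_{i-1})$. It follows that
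\begin{align*}
(1+t_1)^{Nr}\vol(\Omega)&\ge\vol(Y_N)\\
&\ge\Big(\frac{1+2t_1}{1+2t_0}\Big)^{Nr}\vol(Y_0)\\
&\ge\Big(\frac{1+2t_1}{1+2t_0}\Big)^{Nr}513^{-\ell}\vol(\Omega),
\end{align*}
where the first step uses $Y_N\subseteq(1+t_1)\Omega$, the second step multiplies the $N$ growth bounds, and the last step is Fact~\ref{fac:waist} with $t=t_0$. Thus
\begin{align*}
513^\ell\ge\Big(\frac{18}{17}\cdot\frac{128}{129}\Big)^{Nr}>1.05^{Nr}.
\end{align*}
Since $1.05^{130}>513$, this contradicts $\ell\le Nr/130$.
\end{proof}

We now turn spike pairs into inputs with exactly one large score.

\begin{lemma}\label{lem:family}
Suppose that
\begin{itemize}
\item $n\ge2$ and $d\ge10^8\log n$,
\item $N=\lfloor n/2\rfloor$ and $r=\lfloor d/10^8\rfloor$.
\end{itemize}
Then there are inputs $A(u,u')$, indexed by $u,u'\in B^N$, with the following properties.
\begin{itemize}
\item {\bf Part 1.} Rows $0,\dots,N$ are continuous functions of $u$ alone. The other rows are continuous functions of $u'$ alone.
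\item {\bf Part 2.} $A(u,u)\in\D_0$ for every $u$, and $A(u,u')\in\D_1$ for every spike pair.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.}
For $z\in B$, put $\lambda(z):=(\|z\|^2,1,\sqrt2z)$ and $\mu(z):=(1,\|z\|^2,-\sqrt2z)$. These vectors have norm at most $2$, and $\langle\lambda(z),\mu(z')\rangle=\|z-z'\|^2$.

Take $G$ from Lemma~\ref{lem:sketch} with $s=1$, $p=r+2$, $\eta=1/240$ and $\nu=d-1$. The lemma applies because $r\ge1$, and so
\begin{align*}
65\cdot240^2\big(\ln(2N)+(r+2)\ln9\big)\le4\cdot10^6(\log n+7r)\le0.32d\le d-1.
\end{align*}
For $i\in[N]$, define
\begin{align*}
x_i&=(3,0),&w_i&=\big(1,\sqrt{30}\,G(e_i\otimes\lambda(u_i))\big),\\
x_{N+i}&=\big(3,\sqrt{30}\,G(e_i\otimes\mu(u'_i))\big),&w_{N+i}&=(1,0).
\end{align*}
If $n$ is odd, let $x_n=(3,0)$ and $w_n=(1,0)$. Every squared norm is at most $9+120(1+\eta)<144$, so this is a valid input.

{\bf Proof of Part 2.}
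For $i,j\in[N]$, Lemma~\ref{lem:sketch} gives
\begin{align*}
\big|S_{N+i,j}-3-30\delta_{ij}\|u_i-u'_i\|^2\big|\le30\cdot4\eta=1/2.
\end{align*}
All remaining scores equal $3$. So only the scores $S_{N+i,i}$ can leave $[2,4]$. If $\|u_i-u'_i\|\le1/8$, then $S_{N+i,i}\in[2,4]$, since $30/64<1/2$. If $\|u_i-u'_i\|\ge1$, then $S_{N+i,i}\ge32.5$.
\end{proof}

\section{Binary Classification}\label{sec:binary}

Section~\ref{sec:high} constructs networks that separate $\D_0$ and $\D_1$. Section~\ref{sec:low} proves the matching lower bounds.

\subsection{High-Degree Polynomial Attention}\label{sec:high}

\begin{lemma}\label{lem:upper}
The datasets $\D_0$ and $\D_1$ are separated by each of the following.
\begin{itemize}
\item {\bf Part 1.} A basic network of degree $\beta$, for every $\beta\ge\frac13\log n$.
\item {\bf Part 2.} A single-layer network of degree $\beta$ with $\beta+1$ heads, whenever $\rho^{\beta+1}\ge4n$.
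\item {\bf Part 3.} A deep network with one head of dimension $m$ and degree at most $2+(\log n)/s$, whenever $s\ge1$ is an integer and $m\ge2^{18s}d$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.}
Choose $QK^\top$ so that entry $(i,j)$ of $AQK^\top A^\top$ is $S_{ij}+4\delta_{j0}$. This expression is bilinear in $a_i$ and $a_j$, because $a_i$ has a coordinate equal to $1$. Let $V$ be the identity, and use the single vector $y=e_{2d+1}-e_{2d+2}$. Then $\langle a_j,y\rangle=1-\delta_{j0}$, and
\begin{align*}
\langle c_i,y\rangle=\frac{R_i}{1+R_i},\qquad R_i:=\sum_{j=1}^n(S_{ij}/4)^\beta.
\end{align*}
On $\D_0$, every $R_i$ is at most $n$. On $\D_1$, the row with the large score has $R_i>8^\beta\ge n$. So the threshold $\tau=n/(n+1)$ separates the datasets.

{\bf Proof of Part 2.}
For $t\in[\beta+1]$, let head $t$ be pure, with query $(x_i,t)$, key $(w_j,1)$ and value $(w_j,\delta_{j0})$. Its denominator $Z_{i,t}$ at position $i$ is positive, and its output is
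\begin{align*}
\frac1{Z_{i,t}}\Big(\sum_{j=1}^n(S_{ij}+t)^\beta w_j,\ t^\beta\Big).
\end{align*}
The last coordinate determines $Z_{i,t}$. The inner product of the other coordinates with $x_i$ then determines $\sum_{j=1}^nS_{ij}(S_{ij}+t)^\beta$. By Fact~\ref{fac:basis}, the constant $1$ and the polynomials $z(z+t)^\beta$ span all polynomials of degree at most $\beta+1$. Hence
\begin{align*}
P_i:=\sum_{j=1}^nT_{\beta+1}(S_{ij}-3)
\end{align*}
is a function of $a_i$ and the head outputs at $i$.

If all scores of row $i\ge1$ lie in $[2,4]$, then $P_i\le n$. If row $i$ contains the large score, then
\begin{align*}
P_i\ge T_{\beta+1}(29)-(n-1)>\rho^{\beta+1}/2-n\ge n.
\end{align*}
Let $\psi$ be $0$ on the start token and $\phi(P_i-n)$ on the other rows.

{\bf Proof of Part 3.}
Take $G$ from Lemma~\ref{lem:sketch} with $N=1$, $p=d$, $\eta=36^{-s}$ and $\nu=m-1$. The lemma applies because $\ln2+s\ln(9s)\le3^s$ and $65\cdot3888^sd\le2^{18s}d-1$. Put $\widetilde S_{ij}:=\langle Gx_i^{\otimes s},Gw_j^{\otimes s}\rangle$ and $\theta:=2\cdot4^s$. Then
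\begin{align*}
|\widetilde S_{ij}-S_{ij}^s|\le36^{-s}\cdot144^s=4^s.
\end{align*}
So $|\widetilde S_{ij}|\le\theta$ when $S_{ij}\in[2,4]$, and $\widetilde S_{ij}\ge32^s-4^s\ge3^s\theta$ when $S_{ij}\ge32$.

Let $\beta$ be the least even integer that is at least $(\log n)/s$. Use a pure head with query $(Gx_i^{\otimes s},\theta)$, key $(Gw_j^{\otimes s},\delta_{j0})$ and value $1-\delta_{j0}$. Its output is $R_i/(1+R_i)$, where now $R_i=\sum_{j=1}^n(\widetilde S_{ij}/\theta)^\beta\ge0$. On $\D_0$ we have $R_i\le n$ for all $i$. On $\D_1$, some $R_i\ge3^{s\beta}>n$. We finish as in Part 1.
\end{proof}

\subsection{Low-Degree Polynomial Attention}\label{sec:low}

We begin with two lemmas that apply to any pair of datasets.

\begin{lemma}[One layer]\label{lem:single}
If two datasets have a balanced quadruple of order $\beta+1$, then no single-layer network of degree $\beta$ separates them.
\end{lemma}

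\begin{proof}
Suppose that such a network separates them. Fix a head and a query row $a$. As functions of a row $a'$, both $g(\langle q(a),k(a')\rangle)$ and the coordinates of $g(\langle q(a),k(a')\rangle)v(a')$ are polynomials of degree at most $\beta+1$. Their sums over the rows are therefore the same for all four inputs.

It follows that a row equal to $a$ receives the same head outputs in every one of the four inputs in which it occurs. So it always contributes the same number $\omega(a)$ to the sum in Definition~\ref{def:single}. The total of $\omega$ over the two inputs from the first dataset is at most $0$. Its total over the other two inputs is positive. But these totals are taken over the same multiset of rows, a contradiction.
\end{proof}

The next lemma is the rectangle property of communication protocols, with a transcript that is a continuous real vector.

\begin{lemma}[Any depth]\label{lem:paste}
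Suppose that
\begin{itemize}
\item $F$ is a deep network of state size $M$,
\item the positions are split into a prefix $I$ and a suffix $J$,
\item for $u,u'$ in a subset $U$ of a Euclidean space, $A(u,u')$ is an input whose rows in $I$ are continuous functions of $u$ alone and whose rows in $J$ are continuous functions of $u'$ alone,
\item no denominator of $F$ vanishes on any input $A(u,u)$.
\end{itemize}
Then there is a continuous $f:U\to\R^{3M}$ such that $f(u)=f(u')$ implies $F(A(u,u'))=F(A(u,u))$.
\end{lemma}

\begin{proof}
Run $F$ on $A(u,u)$. For every head and every monomial $p$ of degree at most $\beta$ in $m$ variables, record
\begin{align*}
\sum_{j\in I}p(k_j)\,(v_j,1)\in\R^{m+1}\qquad\text{and}\qquad\sum_{j\in J}p(k_j)\,(v_j,1)\in\R^{m+1}.
\end{align*}
Call these the $I$-sums and the $J$-sums. After the last layer, also record $\sum_{i\in J}\psi_i(h_i)$. This gives $2M+m\le3M$ numbers, which form $f(u)$. The map $f$ is continuous, since the tokenwise maps are continuous and no denominator vanishes.

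For a fixed query $q$, the function $g(\langle q,k\rangle)$ is a polynomial of degree at most $\beta$ in $k$. So the numerator and denominator of a head at $i\in I$ are determined by the hidden vectors in $I$ and the $J$-sums. At $i\in J$, they are determined by the hidden vectors in $J$ and the $I$-sums. Both statements hold for causal heads too, where a position in $I$ sees none of $J$ and a position in $J$ sees all of $I$.

Now let $f(u)=f(u')$, and run $F$ on $A(u,u')$. We claim that, at every layer, the hidden vectors in $I$ are those of the run on $A(u,u)$, and the hidden vectors in $J$ are those of the run on $A(u',u')$. This is true at the input. Suppose it is true before some layer. Then the $I$-sums of that layer are those recorded in $f(u)$, and the $J$-sums are those recorded in $f(u')$. Since $f(u)=f(u')$, all three runs have the same sums in this layer. By the previous paragraph, the claim holds after the layer.

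The last $m$ recorded numbers also agree. So the argument of $\Psi$ is the same on $A(u,u')$ as on $A(u,u)$.
\end{proof}

\begin{theorem}[State size]\label{thm:state}
Let $n\ge2$ and $d\ge10^8\log n$.
\begin{itemize}
\item {\bf Part 1.} Every deep network that separates $\D_0$ and $\D_1$ has state size $M\ge10^{-12}nd$.
\item {\bf Part 2.} For every $m$, some deep network with $\lceil nd/m\rceil$ heads of degree $1$ and dimension $m$ separates them. For $m=1$, its state size is $4nd$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Proof of Part 1.}
Apply Lemma~\ref{lem:paste} to the inputs of Lemma~\ref{lem:family}, with $I=\{0,\dots,N\}$. If $3M\le Nr/130$, then Lemma~\ref{lem:spike} gives a spike pair with $f(u)=f(u')$. The network then has the same output on $A(u,u')\in\D_1$ and on $A(u,u)\in\D_0$, which is impossible. Hence
\begin{align*}
M>\frac{Nr}{390}\ge\frac1{390}\cdot\frac n3\cdot\frac d{2\cdot10^8}\ge10^{-12}nd.
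\end{align*}

{\bf Proof of Part 2.}
Let all queries and keys equal $e_1$, so that every head computes an average. Assign one value coordinate of one head to each pair $(j,l)\in[n]\times[d]$. In that coordinate, position $j$ writes $(n+1)w_{j,l}$ and the other positions write $0$. Every position $i$ now knows $w_1,\dots,w_n$ and computes $\sum_{j=1}^n\phi(S_{ij}-4)$. The network returns the total.
\end{proof}

For example, let $d=\lceil10^8\log n\rceil$, $m=2d+2$ and $\beta=o(\log n)$. Then $\binom{m+\beta}{\beta}=n^{o(1)}$, so the least number of heads is $n^{1-o(1)}$, whatever the depth. One head suffices once $\beta\ge\frac13\log n$. We have not tried to optimize the constants $10^8$ and $10^{-12}$.

Lemma~\ref{lem:paste} uses the polynomial $g$ only to factor the kernel through $\binom{m+\beta}{\beta}$ continuous features. Part 1 therefore holds for every kind of kernel attention with continuous feature maps, with the number of features in place of this binomial coefficient.

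\begin{lemma}\label{lem:degree}
Suppose that
\begin{itemize}
\item $n$ is sufficiently large, $d=\lceil10^8\log n\rceil$ and $m\ge2d+2$,
\item a deep network of degree $\beta$ with at most $\sqrt n$ heads of dimension $m$ separates $\D_0$ and $\D_1$.
\end{itemize}
Then
\begin{align*}
\beta+1\ge\frac{0.47\log n}{34+\log(m/d)}.
\end{align*}
\end{lemma}

\begin{proof}
Put $z:=\ln n/(100(m+1))\le1/2$. The number $\binom{m+\beta}{\beta}$ is the coefficient of $z^\beta$ in the series $(1-z)^{-m-1}$, whose coefficients are positive. Using $1-z\ge\exp(-2z)$, we get $\binom{m+\beta}{\beta}\le z^{-\beta}n^{0.02}$. Also $m+1\le d/z$. Theorem~\ref{thm:state} now gives
\begin{align*}
10^{-12}nd\le\sqrt n\cdot d\cdot z^{-\beta-1}n^{0.02}.
\end{align*}
So $z^{-\beta-1}\ge n^{0.47}$ for large $n$. Since $d\le1.45\cdot10^8\ln n$, we have $1/z\le2^{34}m/d$. Taking logarithms proves the lemma.
\end{proof}

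\section{Self-Attention Dataset for Every Degree}\label{sec:hierarchy}

Section~\ref{sec:hier_def} defines one pair of datasets for each degree, and Section~\ref{sec:main} states the main theorem in full. Sections~\ref{sec:hier_high} and~\ref{sec:hier_low} analyze the new datasets at degree $\beta$ and at lower degrees.

\subsection{Definition of Dataset}\label{sec:hier_def}

\begin{definition}[Degree-$\beta$ datasets]\label{def:hier}
Let $\beta\ge2$, $d\ge2\beta$, $N=\binom d\beta$ and $n=2N$. A \emph{label} is a subset $X\subseteq[d]$ of size $\beta$. Let $u,u'\in[-1,1]^{N\times d}$ have rows indexed by the labels, in a fixed order. The input $A(u,u')\in\R^{n\times2d}$ consists of the $N$ rows $(\one_X,u_X)$, followed by the $N$ rows $(\one_X,-u'_X)$.
\begin{itemize}
\item $\D_0^\beta$ is the set of these inputs with $\|u-u'\|_\infty\le n^{-3}$.
\item $\D_1^\beta$ is the set of these inputs with $\|u-u'\|_\infty\ge1$.
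\end{itemize}
\end{definition}

We call the last $d$ coordinates of a row its \emph{payload}. The total payload of every label is tiny in $\D_0^\beta$. In $\D_1^\beta$, the total payload of some label has a large entry.

\subsection{Main Result}\label{sec:main}

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Let $\D_0,\D_1$ be as in Definition~\ref{def:data}, and let $\D_0^\beta,\D_1^\beta$ be as in Definition~\ref{def:hier}.
\begin{itemize}
\item {\bf Part 1.} Let $n\ge15$, $d\ge3$ and $\kappa=\lceil\log_\rho(4n)\rceil$. The least degree of a single-layer network that separates $\D_0$ and $\D_1$ is $\kappa-1$ or $\kappa-2$.
\item {\bf Part 2.} Let $n$ be sufficiently large, $d=\lceil10^8\log n\rceil$, $2d+2\le m\le n$ and $1\le H\le\sqrt n$. Let $\beta^*$ be the least degree of a deep network with at most $H$ heads of dimension $m$ that separates $\D_0$ and $\D_1$. Then
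\begin{align*}
\frac1{150}\cdot\frac{\log n}{\log(m/d)}\le\beta^*\le38\cdot\frac{\log n}{\log(m/d)}.
\end{align*}
For $m=2d+2$ we have $\beta^*>0.01\log n$, while a basic network succeeds at every degree $\beta\ge\frac13\log n$.
\item {\bf Part 3.} Let $\beta\ge2$, $d\ge2\beta$ and $1\le\gamma<\beta$.
\begin{itemize}
\item {\bf Part 3a.} A basic network of degree $\beta$ separates $\D_0^\beta$ and $\D_1^\beta$.
\item {\bf Part 3b.} No single-layer network of degree $\gamma$ separates them.
\item {\bf Part 3c.} For $m\ge\gamma+1$, the least number of heads in a deep network of degree $\gamma$ and head dimension $m$ that separates them is $\Theta(1+d^{\beta+1}/m^{\gamma+1})$. The implied constants depend only on $\beta$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Proof of Part 1.}
Since $n\ge15$, we have $\kappa\ge2$. Degree $\kappa-1$ suffices by Part 2 of Lemma~\ref{lem:upper}. The lower bound is trivial if $\kappa\le3$. Otherwise, $\rho^{\kappa-1}<4n$ and $\rho>52$ give $13\rho^{\kappa-2}<n$. By Lemma~\ref{lem:quad} there is a balanced quadruple of order $\kappa-2$, and Lemma~\ref{lem:single} excludes every degree up to $\kappa-3$.

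{\bf Proof of Part 2.}
Note that $1\le\log(m/d)\le\log n$. Lemma~\ref{lem:degree} gives
\begin{align*}
2\beta^*\ge\beta^*+1\ge\frac{0.47\log n}{35\log(m/d)},
\end{align*}
which implies the lower bound. For $m=2d+2$, the same lemma gives $\beta^*+1\ge0.013\log n$.

For the upper bound, use Part 1 of Lemma~\ref{lem:upper} if $\log(m/d)<18$. Otherwise use Part 3 of that lemma with $s=\lfloor\log(m/d)/18\rfloor\ge\log(m/d)/36$.

{\bf Proof of Part 3.}
Parts 3a and 3b are Lemmas~\ref{lem:hier_high} and~\ref{lem:hier_single} below. For Part 3c, we use Lemma~\ref{lem:hier_deep} together with $N=\Theta(d^\beta)$, $\binom{m+\gamma}{\gamma}=\Theta(m^\gamma)$ and $\binom{m-1}{\gamma}=\Theta(m^\gamma)$. This gives the claimed lower bound and the upper bound $O(1+d/m+d^{\beta+1}/m^{\gamma+1})$. The middle term is at most the first if $m\ge d$, and at most the last if $m\le d$.
\end{proof}

\subsection{The High-Degree Polynomial Case}\label{sec:hier_high}

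\begin{lemma}\label{lem:hier_high}
A basic network of degree $\beta$ separates $\D_0^\beta$ and $\D_1^\beta$.
\end{lemma}

\begin{proof}
Let $Q=K$ be the projection onto the first $d$ coordinates, and let $V$ be the identity. Let $\tau=n^{-3}$, and let the vectors $y_l$ be $\pm e_{d+1},\dots,\pm e_{2d}$.

Define $W\in\R^{N\times N}$ by $W_{X,X'}=|X\cap X'|^\beta$. By symmetry, all its rows have the same sum $Z$, and $0<Z\le N\beta^\beta$. At a row with label $X$, the last $d$ coordinates of the attention output form row $X$ of $W(u-u')/(2Z)$. On $\D_0^\beta$, all entries of this matrix have absolute value at most $n^{-3}/2$. So $F=0$ there.

For a tuple $t\in[d]^\beta$, let $\chi_t\in\{0,1\}^N$ indicate the labels that contain all entries of $t$. Counting the tuples with entries in $X\cap X'$ gives $W=\sum_t\chi_t\chi_t^\top$. The tuples with distinct entries contribute exactly $\beta!\,I_N$. Hence every eigenvalue of $W$ is at least $\beta!$.

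On $\D_1^\beta$, some column $z$ of $u-u'$ has $\|z\|\ge1$. Then
\begin{align*}
\frac{\|Wz\|_\infty}{2Z}\ge\frac{\beta!}{2\beta^\beta N^{3/2}}\ge\frac{\exp(-\beta)}{2N^{3/2}}\ge\frac1{2N^3}>\tau,
\end{align*}
where the first step uses $\|Wz\|_\infty\ge\|Wz\|/\sqrt N$ and the bounds on $W$ and $Z$, the second step uses $\beta!\ge\beta^\beta\exp(-\beta)$, the third step uses $N\ge2^\beta$, and the last step uses $n=2N$. So $F>0$.
\end{proof}

\subsection{The Low-Degree Polynomial Case}\label{sec:hier_low}

For one layer we use the parity cancellation that is familiar from the Prouhet--Tarry--Escott problem.

\begin{lemma}\label{lem:hier_single}
No single-layer network of degree at most $\beta-1$ separates $\D_0^\beta$ and $\D_1^\beta$.
\end{lemma}

\begin{proof}
For $b\in\{0,1\}^\beta$, let $|b|:=\sum_lb_l$ and $X_b:=\{2l-b_l:l\in[\beta]\}$. Define $\sigma\in[-1,1]^{N\times d}$ by $\sigma_{X_b}=(-1)^{|b|}e_1$, with all other rows zero. Let $Z_+$ and $Z_-$ be the lists of rows $(\one_X,\sigma_X)$ and $(\one_X,-\sigma_X)$.

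For a polynomial $p$ of degree at most $\beta$, the sums of $p$ over $Z_+$ and $Z_-$ differ by
\begin{align*}
\sum_{b\in\{0,1\}^\beta}(-1)^{|b|}\big(p(\one_{X_b},e_1)-p(\one_{X_b},-e_1)\big).
\end{align*}
Only monomials of $p$ that contain variable $d+1$ survive in the bracket, and $\one_{X_b}$ is affine in $b$. So the bracket is a polynomial of degree at most $\beta-1$ in $b$. Each of its monomials omits some $b_l$, and hence the alternating sum is zero. Thus $Z_+$ and $Z_-$ agree to order $\beta$.

The inputs $A(\sigma,\sigma)$ and $A(-\sigma,-\sigma)$ lie in $\D_0^\beta$, and each consists of one copy of $Z_+$ and one of $Z_-$. The inputs $A(\sigma,-\sigma)$ and $A(-\sigma,\sigma)$ lie in $\D_1^\beta$. They consist of two copies of $Z_+$ and two copies of $Z_-$, respectively. This is a balanced quadruple of order $\beta$, so Lemma~\ref{lem:single} applies.
\end{proof}

\begin{lemma}\label{lem:hier_deep}
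Suppose that
\begin{itemize}
\item $\gamma\ge1$, $m\ge\gamma+1$ and $R=\binom{m-1}{\gamma}$,
\item $H^*$ is the least number of heads in a deep network of degree $\gamma$ and head dimension $m$ that separates $\D_0^\beta$ and $\D_1^\beta$.
\end{itemize}
Then
\begin{itemize}
\item {\bf Part 1.} $3H^*(m+1)\binom{m+\gamma}{\gamma}\ge Nd$.
\item {\bf Part 2.} $H^*\le(\gamma+1)\big\lceil\frac dm\lceil N/R\rceil\big\rceil$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.}
Take a separating network of state size $M$. Apply Lemma~\ref{lem:paste}, where $I$ is the first $N$ positions and $U$ is the boundary of $[-1,1]^{N\times d}$. If $3M<Nd$, then Fact~\ref{fac:bu} gives $u\in U$ with $f(u)=f(-u)$. The network then has the same output on $A(u,u)$ and $A(u,-u)$. The first input lies in $\D_0^\beta$. The second lies in $\D_1^\beta$, because $\|2u\|_\infty=2$. This contradiction shows that $3M\ge Nd$.

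{\bf Proof of Part 2.}
Split the labels into $\lceil N/R\rceil$ groups of size at most $R$. Give each label $X$ an address $\pi(X)\subseteq[m-1]$ of size $\gamma$, so that labels in the same group have different addresses. A \emph{channel} is a pair $(\Gamma,l)$ of a group and an index $l\in[d]$. Split the $d\lceil N/R\rceil$ channels into as few batches of size at most $m$ as possible.

For each batch and each $t\in[\gamma+1]$, use one pure head of degree $\gamma$. A row with label $X$ has query $(\one_{\pi(X)},t)$ and key $(\one_{\pi(X)},1)$. Its value has one coordinate for each channel $(\Gamma,l)$ of the batch. This coordinate equals entry $l$ of the payload if $X\in\Gamma$, and equals $0$ otherwise. The label is determined by the position, so Definition~\ref{def:deep} permits these maps.

Every denominator is a positive number that does not depend on $u$ or $u'$. After multiplying by it, a row with label $X$ in group $\Gamma$ knows
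\begin{align*}
\sum_{X'\in\Gamma}\big(|\pi(X)\cap\pi(X')|+t\big)^\gamma(u_{X'}-u'_{X'})\qquad\text{for every }t\in[\gamma+1].
\end{align*}
By Fact~\ref{fac:basis}, a fixed linear combination of the polynomials $(z+t)^\gamma$ equals $\binom z\gamma$. This polynomial is $0$ at $z=0,\dots,\gamma-1$ and $1$ at $z=\gamma$. The same combination of the displayed vectors therefore keeps only the term $X'=X$, and equals $u_X-u'_X$. The row computes $\phi_{1/2}(\|u_X-u'_X\|_\infty)$, and the network returns the total. This is zero on $\D_0^\beta$ and positive on $\D_1^\beta$.
\end{proof}

\end{document}
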